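# The Role of Ellipsoids in the Forward Search Test for Multivariate Location: Exact Unbiasedness and Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward search test for a location parameter averages the observations nearest to the hypothesised value, so its estimator is pulled towards the hypothesis under test. In this article, we prove that the test is nevertheless unbiased for every unimodal elliptical distribution, at every sample size, step and level, when the Mahalanobis distance is used both to select the observations and to form the statistic. Conversely, unbiasedness forces these two distances to be proportional and ellipsoidal. For consistency under a strictly unimodal distribution, it is enough that either the selection distance is ellipsoidal or the distribution is elliptical. We show that this property characterizes both ellipsoids and, among regular densities, elliptical distributions.

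## 1 Introduction

The forward search fits a model to growing subsets of the data, each consisting of the observations closest to a current fit (see Atkinson, Riani and Cerioli (2004)). Chakraborty and Dhar (2018) turned it into a test of $H_0:\mu=\mu_0$ by taking $\mu_0$ itself as the current fit. Given $y_1,\dots,y_n\in\mathbb R^d$ and a known scatter matrix $\Sigma$, let $y_{(1)},\dots,y_{(n)}$ be the observations in increasing order of Mahalanobis distance from $\mu_0$. At step $\gamma\in(0,1)$, with $m=[n\gamma]$, their estimator and its two test statistics are
$$
\dot\mu=\frac1m\sum_{i=1}^m y_{(i)},\qquad T_n^1=n|\dot\mu-\mu_0|^2,\qquad T_n^{1*}=n|\Sigma^{-1/2}(\dot\mu-\mu_0)|^2,
$$
where $|\cdot|$ is the Euclidean norm. The data are assumed to be elliptical, with density proportional to $g((y-\mu)^T\Sigma^{-1}(y-\mu))$ for a generator $g$.

Three families of ellipsoids thus enter the test: the contours of the density, the selection regions and the acceptance regions. Chakraborty and Dhar mention other distances and non-elliptical distributions as possible extensions. We ask which of the three families must be ellipsoids for the test to be unbiased, and which for it to be consistent.

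For the sample mean of a symmetric log-concave distribution, both properties hold in every norm, unbiasedness being a consequence of the theorem of Anderson (1955). That argument needs a shift of the data to shift the estimator. Here a shift also changes which observations are averaged, and $\dot\mu$ does not in general converge to $\mu$.

Cerioli, Farcomeni and Riani (2014) proved consistency of the multivariate forward search estimator at the normal model, and Johansen and Nielsen (2016) developed the asymptotic theory for regression. Tatsuoka and Tyler (2000) studied uniqueness of related robust functionals at non-elliptical distributions. We know of no earlier finite sample result on the power of the present test, and of no necessary condition on its geometry. The characterizations closest in spirit to ours are those of Eaton (1986), by linearity of regressions, and of Meyer, Reisner and Schmuckenschläger (1993), by volumes of intersections of translates.

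Section 2 treats unbiasedness and Section 3 treats consistency. Section 4 discusses what remains open. The proofs are in Appendix A, and Appendix B gives the limit distribution of the estimator.

## 2 Formulation of the Test and Its Finite Sample Properties

Throughout, $d\ge2$, $1\le m<n$, and the observations are independent with density $f(y-\mu)$, where $f$ is even and known. Let $\|\cdot\|_K$ and $\|\cdot\|_C$ be norms with unit balls $K$ and $C$. From now on, $\dot\mu$ is the mean of the $m$ observations with the smallest values of $\|y_i-\mu_0\|_K$, and
$$
T_n=n\|\dot\mu-\mu_0\|_C^2 .
$$
The test rejects when $T_n$ exceeds its exact null $(1-\alpha)$-th quantile. We call it *unbiased* if $P_\mu(T_n>c)\ge P_{\mu_0}(T_n>c)$ for all $\mu$ and all $c>0$. A norm is *ellipsoidal* if its unit ball is an ellipsoid.

We begin with an inequality for an arbitrary density and an arbitrary way of ranking the observations. Write $h^\sharp$ for the symmetric decreasing rearrangement of a function $h$, and $A^\sharp$ for the centred Euclidean ball with the same volume as $A$.

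**Theorem 2.1.** *Let $y_1,\dots,y_n$ be a sample from any density $h$, and let $\rho$ be a Borel function such that $\rho(y_1)$ has a continuous distribution. Let $\bar y$ be the mean of the $m$ observations with the smallest values of $\rho$. Let $\bar y^{\sharp}$ be the mean of the $m$ observations of smallest Euclidean norm in a sample of size $n$ from $h^\sharp$. Then, for every Borel set $A$ of finite volume,*
$$
P(\bar y\in A)\le P(\bar y^{\sharp}\in A^\sharp).
$$

**Corollary 2.1.** *For every elliptical distribution with a non-increasing generator, the test based on $T_n^{1*}$ is unbiased for all $m<n$.*

No moment or smoothness condition is needed. The next theorem shows that the ellipsoids cannot be replaced by other convex bodies.

**Theorem 2.2.** *Let $f$ be the uniform density on a centred ellipsoid. If the test based on $T_n$ is unbiased for all $2\le m<n$, then $K$ is an ellipsoid and $C$ is a dilate of $K$.*

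**Remark 2.1.** The two results classify all pairs of norms. There is a $\Sigma$ for which the test is unbiased for all $m<n$ and all non-increasing generators if and only if both norms are multiples of one ellipsoidal norm.

### 2.1 Special Case: The Euclidean Statistic

The statistic $T_n^1$ selects in one norm and measures in another, unless $\Sigma$ is a multiple of the identity. For it, the failure in Theorem 2.2 occurs at every sample size and step.

**Proposition 2.1.** *Suppose that $\Sigma$ is not a multiple of the identity and that $g=1_{[0,1]}$. Then, for every $m<n$, the test based on $T_n^1$ is not unbiased.*

For convex generators, which include those of the Gaussian, Cauchy and Student distributions, there is no bias near the null hypothesis.

**Proposition 2.2.** *Let $g$ be positive, convex and twice continuously differentiable on $[0,\infty)$, and let the selection use the Mahalanobis distance. For every norm $\|\cdot\|_C$, all $m<n$ and all $c>0$, the function $\mu\mapsto P_\mu(T_n>c)$ has a strict local minimum at $\mu_0$.*

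**Remark 2.2.** Bias is a strict inequality between two probabilities, so it survives small $L^1$ perturbations of $f$. For given $m$ and $n$, Proposition 2.1 therefore also holds for $g(x)=e^{-x^N}$ with $N$ large enough.

## 3 Asymptotic Power Study: Fixed Alternatives

We now fix $\alpha,\gamma\in(0,1)$, take $m=[n\gamma]$ and let $n\to\infty$. The test is *consistent* if its power tends to one at every $\mu\ne\mu_0$. Put $\theta=\mu-\mu_0$ and define
$$
b(\theta)=\int_{rK}y\,f(y-\theta)\,dy,\qquad\text{where } r \text{ satisfies }\int_{rK}f(y-\theta)\,dy=\gamma .
$$
For the densities considered below, the power at $\theta$ tends to one if and only if $b(\theta)\neq0$ (see Property 2 in Appendix B). In particular, consistency depends on neither $C$ nor $\alpha$.

We call the even density $f$ *strictly unimodal* if it is continuous and positive, has convex superlevel sets, and decreases strictly along every ray from the origin. We call it *regular* if, in addition, it is twice continuously differentiable and
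$$
v^T\nabla^2f(y)v<0\quad\text{whenever } v\ne0 \text{ and } v^T\nabla f(y)=0 .
$$
The Gaussian, Cauchy and Student densities are regular. So is every even density $e^{-V}$ with $V$ smooth and $\nabla^2V$ positive definite.

**Theorem 3.1.** *Let $f$ be strictly unimodal. If $K$ is an ellipsoid or $f$ is elliptical, then the test is consistent at every step $\gamma$.*

Each of the two conditions suffices alone, and each has a converse.

**Theorem 3.2.** *Suppose that $K$ is not an ellipsoid. For every $\gamma\in(0,1)$ there is a density $f=e^{-V}$, with $V$ even, infinitely differentiable and strongly convex, for which the test is inconsistent at step $\gamma$.*

**Theorem 3.3.** *Suppose that $f$ is regular and not elliptical, and let $\eta>0$. For every sufficiently small $\gamma$ there is a selection norm, within a factor $1+\eta$ of an ellipsoidal norm, for which the test is inconsistent at step $\gamma$.*

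The three theorems together give the following characterizations.

**Corollary 3.1.** *At any fixed step, a selection norm gives a consistent test for all regular densities if and only if it is ellipsoidal. A regular density gives a consistent test for all selection norms and all steps if and only if it is elliptical.*

Unimodality cannot be omitted from Corollary 2.1 or Theorem 3.1, even when all three families consist of spheres.

**Proposition 3.1.** *Let $f(y)$ be proportional to $|y|^2e^{-|y|^2/2}$, let both norms be Euclidean, and let $\eta>0$. For every sufficiently small $\gamma$ there is an alternative at which the limiting power is less than $\eta$.*

**Remark 3.1.** Theorem 2.1 of Chakraborty and Dhar (2018) asserts consistency without a condition on the shape of $g$. Its proof takes $\dot\mu$ to converge to $\mu$ under the alternative, whereas the limit is $\mu_0+b(\theta)/\gamma$. Proposition 3.1 shows that a condition is needed, and Theorem 3.1 supplies one that covers the three distributions they study.

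## 4 Concluding Remarks

**Standardizing the data:** The statistic $T_n^{1*}$ is $T_n^1$ computed from standardized data. By Corollary 2.1 and Proposition 2.1, standardization guarantees unbiasedness and omitting it does not. The bias that we exhibit is small: we obtain a decrease in $E\,T_n^1$ of order $|\theta|^{n-m+1}$.

**Non-elliptical distributions:** Theorem 3.1 extends the test to all strictly unimodal densities, with any positive definite matrix in the selection distance. By Theorem 3.2, selection by an $\ell_p$ distance with $p\ne2$ has no such guarantee at any step.

**Open problems:** Proposition 2.2 is local, and we have not decided whether $T_n^1$ is globally unbiased for Gaussian data. Theorem 2.2 does not say how $K$ must be related to $\Sigma$. Theorem 3.3 concerns small steps only.

**Main contribution:** We obtain an Anderson-type inequality for an estimator that is not location equivariant, and we determine the norms for which it holds. In geometric terms, Theorems 3.1 and 3.2 say that a symmetric convex body $K$ is an ellipsoid exactly when, for every even, smooth, strongly log-concave density and every $x\ne0$, the barycentre of $x+K$ differs from $x$.

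## 5 Appendix A: Proofs

We take $\mu_0=0$. We write $k=n-m$, $S$ for the sum of the selected observations, $B_r$ for the centred Euclidean ball of radius $r$, and $B=B_1$. We use the following published results.

- **(F1)** Marginals, and hence convolutions, of log-concave functions are log-concave (Prékopa (1973)).
- **(F2)** If $\Psi\ge0$ is integrable and even with convex superlevel sets, and $A=-A$ is convex, then $\int_A\Psi(y-tv)\,dy$ is non-increasing in $|t|$ (Anderson (1955)). In particular, convolutions of radial non-increasing functions are radial and non-increasing.
- **(F3)** For integrable $p\ge0$ and $A$ of finite volume, $\int_Ap^{*m}\le\int_{A^\sharp}(p^\sharp)^{*m}$, where $p^{*m}$ is the $m$-fold convolution (Rogers (1957); Brascamp, Lieb and Luttinger (1974)).
- **(F4)** A convex body is the closed convex hull of its exposed points (Straszewicz's theorem; see Schneider (2014)).

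The following lemma is a standard property of order statistics.

**Lemma 1:** *In the setting of Theorem 2.1, let $G$ be the distribution function of $\rho(y_1)$, let $D(u)=\{y:G(\rho(y))\le u\}$, and let $U$ be the $(m+1)$-th smallest of the $G(\rho(y_i))$. Then $U$ has the $\mathrm{Beta}(m+1,k)$ distribution. Given $U=u$, $S$ is distributed as a sum of $m$ independent vectors with density $h1_{D(u)}/u$. Consequently,*
$$
P(S\in A)=k\binom nm\int_0^1(1-u)^{k-1}\Big[\int_A(h1_{D(u)})^{*m}\Big]du. \tag{1}
$$

**Proof of Lemma 1:** The variables $G(\rho(y_i))$ are independent and uniform. Fix one of the $\binom nm$ sets of $m$ indices. The minimum of the other $k$ uniform variables has density $k(1-u)^{k-1}$. Given that it equals $u$, the fixed set is selected exactly when its observations all lie in $D(u)$, up to a null event. Summing over the sets gives the joint distribution of $(U,S)$. $\square$

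**Proof of Theorem 2.1:** The weight in (1) depends on neither $h$ nor $\rho$, so it suffices to compare the brackets for each $u$. We combine (F3), which Wang and Madiman (2014) also apply to sums of independent vectors, with a peakedness comparison of the kind in Kanter (1977).

Put $p=h1_{D(u)}$ and $p_0=h^\sharp1_{B_r}$, where $\int_{B_r}h^\sharp=u$. Since $p\le h$, we have $p^\sharp\le h^\sharp$. Thus $p_0-p^\sharp$ is non-negative on $B_r$, is non-positive elsewhere, and has integral zero. It follows that $\int qp^\sharp\le\int qp_0$ for every bounded radial non-increasing $q$.

We replace the factors of $(p^\sharp)^{*m}$ by $p_0$ one at a time. At each stage, $q$ is the convolution of $1_{A^\sharp}$ with the other factors, which is radial and non-increasing by (F2). Together with (F3), this gives
$$
\int_Ap^{*m}\le\int_{A^\sharp}(p^\sharp)^{*m}\le\int_{A^\sharp}p_0^{*m}.\qquad\square
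$$

**Proof of Corollary 2.1:** After standardization, $f$ is radial and non-increasing. Apply Theorem 2.1 with $h=f(\cdot-\theta)$, $\rho(y)=|y|$ and $A$ a centred ball. Then $h^\sharp=f$ almost everywhere and $A^\sharp=A$. $\square$

**Proof of Theorem 2.2:** After a linear transformation, $f$ is uniform on $B$. Let $Z_1,Z_2,\dots$ be independent and uniform on $K$. Fix $m\ge2$ and $c>0$, and put
$$
a(x)=P(\|x+Z_1+\dots+Z_{m-1}\|_C\le c),\qquad \bar a=E\,a(Z_1/\|Z_1\|_K).
$$
The function $a$ is continuous, and it is log-concave by (F1).

*Step 1: $a$ is constant on $\partial K$.* Suppose that $a(p)<\bar a$ at an exposed point $p$ of $K$. Let $v$ be a unit vector such that $p$ is the only maximizer of $v^Tx$ on $K$. For $\theta=-tv$ with $0<t<1$, define
$$
r_\theta=\max\{r:rK\subset B+\theta\},\qquad K_\theta=\{x\in K:|r_\theta x-\theta|=1\}.
$$
The points of $K_\theta$ maximize $r_\theta|x|^2+2tv^Tx$ on $K$. As $t\to1$ we have $r_\theta\to0$, so these points converge to $p$. Fix $t$ such that $\max_{K_\theta}a<\bar a$. By symmetry, $r_\theta K\subset(B+\theta)\cap(B-\theta)$, which lies in the interior of $B$.

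We compare the brackets in (1) under $\theta$ and under $H_0$, for the acceptance region $A=r_\theta cC$. They coincide for $u\le u_\theta:=\operatorname{vol}(r_\theta K)/\operatorname{vol}(B)$.

Let $u$ be slightly larger than $u_\theta$. Under $\theta$, the selected part of the support is $rK\setminus E$, where $E=rK\setminus(B+\theta)$ has volume $\varepsilon>0$. Under $H_0$ it is a smaller dilate of $K$, which we write as $rK\setminus E_0$. The shell $E_0$ also has volume $\varepsilon$. Since $r_\theta K\neq B+\theta$, we have $r\downarrow r_\theta$ and $\varepsilon\to0$ as $u\downarrow u_\theta$.

Expanding the convolution powers gives
$$
\int_A(1_{rK}-1_E)^{*m}-\int_A(1_{rK}-1_{E_0})^{*m}
=m\operatorname{vol}(r_\theta K)^{m-1}\Big[\int_{E_0}a(y/r_\theta)\,dy-\int_Ea(y/r_\theta)\,dy\Big]+o(\varepsilon).
$$
The first integral on the right is $\varepsilon(\bar a+o(1))$. The second is at most $\varepsilon(\max_{K_\theta}a+o(1))$, because $E$ accumulates only on $r_\theta K_\theta$. Hence the bracket in (1) is strictly larger under $\theta$ for $u$ in some interval $(u_\theta,u_\theta+2\eta)\subset(0,1)$.

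In the difference of the two integrals in (1), this interval contributes at least a positive constant times $(1-u_\theta-\eta)^{k-1}$. Larger values of $u$ contribute at least $-(1-u_\theta-2\eta)^{k-1}$. For large $n$ we obtain $P_\theta(S\in A)>P_0(S\in A)$, contrary to unbiasedness.

Therefore the closed convex set $\{a\ge\bar a\}$ contains all exposed points of $K$, and by (F4) it contains $K$. As $\bar a$ is the average of $a$ under a measure with support $\partial K$, we conclude that $a=\bar a$ on $\partial K$.

*Step 2: $C$ is a dilate of $K$.* By Step 1 with $m=2$ and all $c$, the distribution of $\|x+Z_1\|_C$ is the same for all $x\in\partial K$. Let $R=\max_K\|\cdot\|_C$. The upper end of the support of this distribution is at most $\|x\|_C+R$, and it equals $2R$ when $\|x\|_C=R$. Hence $\|x\|_C=R$ on $\partial K$.

*Step 3: $K$ is an ellipsoid.* The conclusion of Step 1 is linearly invariant, so we may now assume that $Z_1$ has identity covariance. Put
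$$
F_j(w)=P\big(w+j^{-1/2}(Z_1+\dots+Z_j)\in C\big),\qquad F(w)=P(w+N\in C),
$$
where $N$ is standard Gaussian. By Step 1, $F_j(x/\sqrt j)$ is constant for $x\in\partial K$.

The characteristic function $\chi$ of $Z_1$ is $1-|\xi|^2/2+o(|\xi|^2)$ at the origin and has modulus less than one elsewhere. It is $O(1/|\xi|)$ at infinity, because $1_K$ has bounded variation. So there is $c_0>0$ with
$$
|\chi(\xi/\sqrt j)|^j\le(1+c_0|\xi|^2/j)^{-j/2},
$$
and this bound decreases in $j$. Fourier inversion and dominated convergence give $\nabla^2F_j\to\nabla^2F$ uniformly. Since $F_j$ is even,
$$
2j\big[F_j(x/\sqrt j)-F_j(0)\big]\longrightarrow x^T\nabla^2F(0)x .
$$
This quadratic form is therefore constant on $\partial K$. It is not zero, because its trace is
$$
E[(|N|^2-d)1_C(N)]=-\frac{d}{ds}P(N\in sC)\Big|_{s=1}<0 .
$$
Hence $\|x\|_K^2$ is a quadratic form. $\square$

**Proof of Proposition 2.1:** After standardization, $f$ is uniform on $B$ and $T_n^1=nm^{-2}Q(S)$, where $Q(y)=y^T\Sigma y$. Choose coordinates so that $e_1$ is an eigenvector for the largest eigenvalue $\lambda_1$ of $\Sigma$. Let $\bar\lambda<\lambda_1$ be the mean of the other eigenvalues, and take $\theta=te_1$. It suffices to prove that $E_\theta Q(S)<E_0Q(S)$ for small $t>0$.

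For $u\le(1-t)^d$, the conditional distributions in Lemma 1 are the same under $\theta$ and $H_0$. For larger $u$, the selected region under $\theta$ is $B_{1+ts}\cap(B+\theta)$ for some $s\in(-1,1)$. Its radial function in the unit direction $\omega$ is $1+t\min(s,\omega_1)+O(t^2)$, uniformly in $s$ and $\omega$. Taking $\omega$ uniform on the sphere, we find
$$
1-u=dt\,E(\omega_1-s)_++O(t^2). \tag{2}
$$
The centred ball of the same volume has radius $1+tE\min(s,\omega_1)+O(t^2)$. The barycentre of the selected region is $O(t)$, so the cross terms in $Q(S)$ contribute $O(t^2)$. Integration in polar coordinates yields
$$
E_\theta[Q(S)\mid U=u]-E_0[Q(S)\mid U=u]=mdt\operatorname{Cov}\big(Q(\omega),\min(s,\omega_1)\big)+O(t^2).
$$
Now $E[Q(\omega)\mid\omega_1]=\bar\lambda+(\lambda_1-\bar\lambda)\omega_1^2$ increases strictly in $|\omega_1|$. The even part of $\min(s,\omega_1)$ is $\min(s,0)-\frac12(|\omega_1|-|s|)_+$, which is non-increasing and non-constant in $|\omega_1|$. So the covariance is negative for all $|s|<1$, and it is bounded away from zero for $|s|\le1/2$.

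By (2) and Lemma 1, the values of $U$ with $|s|\le1/2$ have probability at least a positive constant times $t^k$, while $P(U>(1-t)^d)=O(t^k)$. Hence, for some $c_1>0$,
$$
E_\theta Q(S)-E_0Q(S)\le-c_1t^{k+1}+O(t^{k+2}).\qquad\square
$$

**Proof of Proposition 2.2:** After standardization, $f(y)=g(|y|^2)$, and the test accepts when $S$ lies in a symmetric convex body $A$. Convexity, positivity and integrability give $g'<0$ and $x|g'(x)|\le2g(x/2)$. With one integration by parts for $g''$, this shows that the first and second derivatives of $f$ are integrable. So $\theta\mapsto f(\cdot-\theta)$ is twice continuously differentiable in $L^1$, which justifies the differentiations below.

Fix a unit vector $v$ and put
$$
G_t(r)=\int_{B_r}f(y-tv)\,dy,\qquad H_t(r)=\int_{(B_r)^m}1_A\Big(\sum_i y_i\Big)\prod_{i=1}^mf(y_i-tv)\,dy_i .
$$
Both are even in $t$. The acceptance probability at $\theta=tv$ is $\Pi(t)=\binom nm\int(1-G_t)^k\,dH_t$. It suffices to show that $\Pi''(0)<0$.

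Let two dots denote the second derivative in $t$ at $0$, and put $q_j=1_A*(f1_{B_r})^{*(m-j)}$. Then
$$
G_0'(r)=g(r^2)\operatorname{area}(\partial B_r),\qquad \ddot G(r)=\frac{2r}{d}g'(r^2)\operatorname{area}(\partial B_r),\qquad H_0'(r)=mg(r^2)\int_{\partial B_r}q_1 .
$$
Differentiating $\Pi$ and integrating by parts in $r$, we get
$$
\Pi''(0)=k\binom nm\int_0^\infty(1-G_0)^{k-1}I(r)\,dG_0(r),\qquad I(r)=\ddot H(r)-\frac{2mr}{d}g'(r^2)\int_{\partial B_r}q_1 .
$$
Define
$$
\Psi_1(y)=\big[g(|y|^2)-g(r^2)\big]1_{B_r}(y),\qquad \Psi_2(y)=\Psi_1(y)-g'(r^2)(|y|^2-r^2)1_{B_r}(y).
$$
Both are non-negative, radial and non-increasing, the second because $g$ is convex. Their weak derivatives satisfy $\partial_v\Psi_1=(\partial_vf)1_{B_r}$ and $\partial_v^2\Psi_2=(\partial_v^2f-2g'(r^2))1_{B_r}$. Therefore
$$
I(r)=m\int q_1\,\partial_v^2\Psi_2+m(m-1)\int q_2\,\partial_v^2(\Psi_1*\Psi_1)+2mg'(r^2)\Big[\int_{B_r}q_1-\frac rd\int_{\partial B_r}q_1\Big],
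$$
where the middle term is absent if $m=1$.

The function $f1_{B_r}$ is a mixture of indicators of centred balls. By (F1), each $q_j$ is thus a mixture of indicators of symmetric convex sets. By (F2), the first two terms of $I(r)$ are second derivatives at a maximum, so they are non-positive. The last bracket is non-negative, since $q_1$ is non-increasing along rays. Hence $I(r)\le0$.

As $r\to\infty$, $q_1$ increases to $1_A*f^{*(m-1)}$, which is non-increasing along rays and has integral $\operatorname{vol}(A)$. So $r\int_{\partial B_r}q_1\to0$, and the last bracket tends to $\operatorname{vol}(A)$. Thus $I(r)<0$ for large $r$, and $\Pi''(0)<0$. $\square$

**Proof of Theorem 3.1:** Let $\theta\ne0$. If $f$ is elliptical, then $f(y-\theta)-f(y+\theta)$ has the sign of $\theta^T\Sigma^{-1}y$. By the symmetry of $K$,
$$
2\theta^T\Sigma^{-1}b(\theta)=\int_{rK}\theta^T\Sigma^{-1}y\,[f(y-\theta)-f(y+\theta)]\,dy>0 .
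$$

If $K$ is an ellipsoid, we may assume that $K=B$. As in Fukunaga and Hostetler (1975), we express the local mean through the kernel $\psi(y)=(r^2-|y|^2)_+$. For $0<s<f(0)$, put
$$
J_s(t)=\int_{\{f\ge s\}}\psi(z+t\theta)\,dz,\qquad\text{so that}\qquad -2\theta^Tb(\theta)=\int_0^{f(0)}J_s'(1)\,ds .
$$
Each $J_s$ is even, continuously differentiable and, by (F1), log-concave. Hence $J_s'(1)\le0$, with strict inequality if $0<J_s(1)<J_s(0)$. We check this condition for all $s$ slightly below $s_0=\sup\{f(z):|z+\theta|<r\}$. For such $s$, clearly $J_s(1)>0$.

If $|\theta|\le r$, then $s_0=f(0)$ and the sets $\{f\ge s\}$ shrink to the origin as $s\uparrow s_0$. The condition follows from $\psi(\theta)<\psi(0)$.

If $|\theta|>r$, then $s_0<f(0)$. Strict decrease along rays gives $f<s_0$ on the open ball $\{|z+\theta|<r\}$. So $J_s(1)\to0$ as $s\uparrow s_0$, while $J_s(0)\ge J_{s_0}(0)>0$.

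In both cases $\theta^Tb(\theta)>0$. $\square$

**Proof of Theorem 3.2:** Let $Z$ be uniform on $K$. After a linear transformation, $Z$ has identity covariance. Its moment generating function $M(\xi)=E\cosh(\xi^TZ)$ is not radial, since $K$ is not a ball. So there is $\xi_0$ such that $\xi_0$ and $\nabla M(\xi_0)$ are linearly independent. Choose a vector $e$ with $e^T\xi_0>0>e^T\nabla M(\xi_0)$.

*Step 1: the vectors $\nabla M(\xi)$ with $e^T\xi>0$ generate $\mathbb R^d$ as a convex cone.* Otherwise some $w\ne0$ satisfies $w^T\nabla M(\xi)\ge0$ whenever $e^T\xi>0$. Since $\nabla M(\xi)=\xi+o(|\xi|)$ at the origin, $w$ must be a positive multiple of $e$. This is impossible at $\xi=\xi_0$. We can therefore fix $\xi_1,\dots,\xi_N$, with $e^T\xi_j>0$, whose gradients generate $\mathbb R^d$ as a convex cone.

*Step 2: making the barycentre vanish.* Choose $\lambda>1$ with $\lambda^{-d}>\gamma$. Let $\theta$ be a positive multiple of $e$, so small that $K-\theta$ lies in the interior of $\lambda K$. For $a\in(0,\infty)^N$, define the even, strongly convex function
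$$
W_a(y)=|y|^2+\sum_ja_j\cosh(\xi_j^Ty).
$$
By the symmetry of $Z$,
$$
\Lambda(a):=E[Z\,W_a(Z-\theta)]=-2\theta-\sum_ja_j\sinh(\xi_j^T\theta)\nabla M(\xi_j).
$$
All the factors $\sinh(\xi_j^T\theta)$ are positive. By Step 1, the affine map $\Lambda$ has rank $d$ and vanishes at some $a^0\in(0,\infty)^N$. The map
$$
(\varepsilon,a)\mapsto E\Big[Z\,\frac{1-e^{-\varepsilon W_a(Z-\theta)}}{\varepsilon}\Big]
$$
extends smoothly to $\varepsilon=0$, where it equals $\Lambda(a)$. The implicit function theorem gives $a(\varepsilon)\to a^0$ such that $W=W_{a(\varepsilon)}$ satisfies, for all small $\varepsilon>0$,
$$
\int_Ky\,e^{-\varepsilon W(y-\theta)}dy=0. \tag{3}
$$

*Step 3: adjusting the mass.* Convolve $(\|y\|_K-\lambda)_+$ with an even smooth probability density of small support. This gives a smooth, even, convex function $V_0\ge0$ that vanishes on $K-\theta$ and is positive outside $\lambda K$.

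For $s\ge0$, let $f_s$ be the density proportional to $e^{-\varepsilon W-sV_0}$. Let $\pi(s)$ be the mass that it gives to $K-\theta$, which is continuous in $s$. As $\varepsilon\to0$, we have $\pi(0)\to0$, whereas
$$
\lim_{s\to\infty}\pi(s)\ge\frac{\int_{K-\theta}e^{-\varepsilon W}}{\operatorname{vol}(\lambda K)}\longrightarrow\lambda^{-d}>\gamma .
$$
For small $\varepsilon$ there is thus an $s$ with $\pi(s)=\gamma$. For $f=f_s$, the radius in the definition of $b(\theta)$ is $1$. Since $V_0$ vanishes on $K-\theta$, (3) gives $b(\theta)=0$. $\square$

**Proof of Theorem 3.3:** The superlevel sets of $f$ are bounded, and every critical point of $f$ along a line is a non-degenerate maximum. So on each line $f$ has exactly one critical point, which is its mode on that line.

*Step 1: on some line, $f$ is not symmetric about its mode.* Suppose the contrary. After a linear transformation, $\nabla^2f(0)=-I$. For orthonormal $e$ and $v$, let $\tau(\varepsilon)$ be the mode of $t\mapsto f(\varepsilon v+te)$. The implicit function theorem gives $\tau(0)=\tau'(0)=0$. Differentiate
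$$
f\big(\varepsilon v+(\tau(\varepsilon)+t)e\big)=f\big(\varepsilon v+(\tau(\varepsilon)-t)e\big)
$$
at $\varepsilon=0$. We obtain $v^T\nabla f(te)=v^T\nabla f(-te)$. As $\nabla f$ is odd, both sides vanish. Hence $f$ is constant on centred spheres, which is a contradiction.

Take such a line, with mode $x_0$. It does not contain the origin, because $f$ is even. Use coordinates $(t,z)\in\mathbb R\times\mathbb R^{d-1}$ with the first axis parallel to it, and put $\varphi(t)=f(x_0+(t,0))$. Choose $L$ such that $\varphi$ is not even on $[-L,L]$.

*Step 2: balancing along the line.* Let $w(t)$ be the $(d-1)$-dimensional volume of the section of $B_L$ at $t$. The function $\kappa(t)=\int_t^L\tau w(\tau)\,d\tau$ is a positive multiple of $(L^2-t^2)^{(d+1)/2}$. So $\ell=\kappa'/\kappa$ is strictly decreasing on $(-L,L)$. Define
$$
F_1(s)=\int_{-L}^Ltw(t)\varphi(s+t)\,dt=\int_{-L}^L\kappa(t)\varphi'(s+t)\,dt .
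$$
Since $F_1(-L)>0>F_1(L)$, there is a zero $s_0\in(-L,L)$. At this point,
$$
F_1'(s_0)=\int_{-L}^L[\ell(-s_0)-\ell(t)]\,\kappa(t)\,\varphi'(s_0+t)\,dt<0,
$$
because the bracket has the sign of $s_0+t$ and $\varphi'(s_0+t)$ has the opposite sign.

Put $\zeta(t)=\varphi(s_0+t)-\varphi(s_0-t)$. If $\zeta$ vanished on $[-L,L]$, then $\varphi'(s_0)=0$, so $s_0=0$ and $\varphi$ would be even there. Hence the function $F_2(s)=\int_{-L}^L\zeta(t)w(t)\varphi(s+t)\,dt$ satisfies
$$
F_2(s_0)=\tfrac12\int_{-L}^L\zeta^2w>0 .
$$

*Step 3: bending a thin ellipsoid.* For $\varepsilon>0$ and $a\in\mathbb R^{d-1}$, let
$$
K_{\varepsilon,a}=\big\{\big(t,\varepsilon(z+\zeta(t)a)\big):(t,z)\in B_L\big\}.
$$
This set is symmetric, since $\zeta$ is odd. It consists of the points $(t,\varepsilon z)$ with $|t|\le L$ and
$$
v^Tz\le\sqrt{L^2-t^2}+\zeta(t)v^Ta\quad\text{for all unit vectors } v\in\mathbb R^{d-1}.
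$$
The right side is concave in $t$ when $|a|\max_{[-L,L]}|\zeta''|\le1/L$. For such $a$, $K_{\varepsilon,a}$ is the unit ball of a norm.

Consider the continuously differentiable map
$$
F(\varepsilon,s,a)=\int_{B_L}\big(t,\,z+\zeta(t)a\big)\,f\Big(x_0+\big(s+t,\ \varepsilon(z+\zeta(t)a)\big)\Big)\,dt\,dz .
$$
We have $F(0,s,a)=(F_1(s),F_2(s)a)$. This vanishes at $(s_0,0)$, where its Jacobian matrix in $(s,a)$ is invertible by Step 2. The implicit function theorem gives a continuous curve of zeros $(s(\varepsilon),a(\varepsilon))$ starting from $(s_0,0)$.

Take $K=K_{\varepsilon,a(\varepsilon)}$ and $\theta=-x_0-(s(\varepsilon),0)$, which is not zero. A change of variables turns $F=0$ into $\int_Kyf(y-\theta)\,dy=0$. So the test is inconsistent at the step $\gamma(\varepsilon)=\int_Kf(y-\theta)\,dy$. This function of $\varepsilon$ is continuous and positive and tends to zero, so it takes every sufficiently small positive value.

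Finally, $K$ is a linear image of $K_{1,a(\varepsilon)}$, which converges to $B_L$. This gives the factor $1+\eta$. $\square$

**Proof of Proposition 3.1:** Let $R(x)$ be the minimum of $\int_E|y-x|^2f(y)\,dy$ over sets $E$ of probability $\gamma$. It is attained by the ball of probability $\gamma$ centred at $x$. The function $R$ is continuous and tends to infinity with $|x|$, so it has a minimizer $x_\gamma$. The barycentre of the corresponding ball is $x_\gamma$, since otherwise moving to the barycentre would decrease $R$. This is the concentration step argument of Rousseeuw and Van Driessen (1999). Hence $b(-x_\gamma)=0$.

Comparison with a fixed point of positive density gives $R(x_\gamma)=O(\gamma^{1+2/d})$. By Markov's inequality, probability at least $\gamma/2$ lies within distance $O(\gamma^{1/d})$ of $x_\gamma$. As $f$ is uniformly continuous, $f(x_\gamma)$ stays bounded away from zero. So $x_\gamma\ne0$, and the ball at $x_\gamma$ has radius $O(\gamma^{1/d})$.

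By Theorem 6.1, under $\theta=-x_\gamma$ the limit of $\sqrt n\,\dot\mu$ is centred Gaussian with covariance $O(\gamma^{2/d-1})$. Under $H_0$ the radius has order $\gamma^{1/(d+2)}$, so the limiting critical value has order $\gamma^{2/(d+2)-1}$. The ratio of the covariance to the critical value tends to zero with $\gamma$, and so does the limiting power. $\square$

## 6 Appendix B: Properties of the Estimator

**(Property 1) Asymptotic normality:** Let $h$ be the density of $y_1-\mu_0$. Suppose that it is continuous, and positive except possibly at one point. Define $r(u)$ by $\int_{r(u)K}h=u$. Let $\beta(u)$ and $\Gamma(u)$ be the mean and the covariance matrix of the density $h1_{r(u)K}/u$.

**Theorem 6.1.** *With $m=[n\gamma]$, the vector $\sqrt n(\dot\mu-\mu_0-\beta(\gamma))$ converges weakly to the centred Gaussian distribution with the positive definite covariance matrix*
$$
\gamma^{-1}\Gamma(\gamma)+\gamma(1-\gamma)\beta'(\gamma)\beta'(\gamma)^T .
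$$
*Moreover, $\beta(\gamma)+\gamma\beta'(\gamma)\in r(\gamma)K$.*

**Proof of Theorem 6.1:** In polar coordinates based on $K$, the functions $r$ and $\beta$ are continuously differentiable. The derivative of $u\beta(u)$ is a weighted average of points of $\partial(r(u)K)$, which proves the last assertion.

With $U$ as in Lemma 1, write
$$
\sqrt n\big(\dot\mu-\mu_0-\beta(\gamma)\big)=\sqrt n\big(\dot\mu-\mu_0-\beta(U)\big)+\sqrt n\big(\beta(U)-\beta(\gamma)\big).
$$
Given $U=u_n$, for any sequence $u_n\to\gamma$, the first term is a normalized sum of independent, centred, uniformly bounded vectors. It converges to $N(0,\Gamma(\gamma)/\gamma)$ by Lindeberg's theorem. This limit does not depend on the sequence, so the two terms are asymptotically independent. Since $\sqrt n(U-\gamma)$ converges to $N(0,\gamma(1-\gamma))$, the delta method completes the proof. $\square$

**(Property 2) A criterion for consistency:** Take $h=f(\cdot-\theta)$, so that $\beta(\gamma)=b(\theta)/\gamma$. Under $H_0$ we have $\beta\equiv0$, and the critical values converge to a finite positive limit. If $b(\theta)\ne0$, then $T_n\to\infty$ in probability and the power tends to one. If $b(\theta)=0$, then $\sqrt n(\dot\mu-\mu_0)$ has a non-degenerate Gaussian limit, and the limiting power is less than one.
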